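# Inferring Extensions of Local Recursive Programs from Flat Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of recursive programs from *flat traces*, which list an input store and the commands executed on it but do not mark guards, calls or returns. Our targets are strongly deterministic and *k-local*: the commands within distance $k$ of a step determine the transition taken. We assume an efficient mistake-bounded learner for individual guards. A second parameter, $r$, measures how hard competing recursive calls are to recognize. It is $0$ without recursion, and at most $3$ (for $k=1$) when commands are not repeated, branches are two-way, and each recursive call has a private return location.

For fixed $k$ and $r$, we give a polynomial-time algorithm that errs on only polynomially many traces of any sequence. It therefore identifies an extension of the target in the limit and PAC learns under every distribution. The extension uses private memory. We also show that the exponent of the running time must grow linearly with $r$, unless $m$-juntas can be learned with an exponent below every fixed multiple of $m$ for suitable $m$.

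**Keywords:** Program Extensions, Traces, Recursion, Mistake Bounds

## 1. Introduction

We ask when a program can be learned efficiently by watching it run. The question arises in programming by demonstration, in generalizing plans, and in modeling opaque code. Manevich and Shoham (2018) proposed that the learner should look for an *extension* of the target: a program that acts like the target on valid inputs and is unconstrained elsewhere. Their algorithm, PETI, identifies extensions in the limit for a class of programs without procedures. It takes exponential time in the worst case, and its analysis bounds neither the number of errors nor the quality of a hypothesis built from an incomplete sample.

We give an algorithm that handles recursive procedures and has polynomial guarantees on arbitrary sequences of traces.

**Learning an Invisible Stack.** A demonstration shows what was done, but not where a subtask began or ended. The next command thus depends on an unbounded stack, and the learner does not know which commands push or pop it. Reconstructing this structure is NP-hard even when no command is repeated (Proposition 15).

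An extension, however, only has to choose the next command correctly. We show that, for our class, the choice between any *two* return locations is a zero test of a linear form in statistics of the past. Such tests can be learned by Gaussian elimination. Tests learned for different pairs need not fit any common call structure.

**Hiding a Computation in the Stack.** When no command is repeated, a trace reveals each stack symbol as it is popped. One might therefore expect all such programs to be easy. We show that a single recursive procedure can nevertheless compute an arbitrary function of hidden bits on its stack, reveal the result, and empty the stack without revealing anything else.

Our results are the following.

- **An algorithm** (Theorem 11). Let the target have $N$ commands, be strongly deterministic and $k$-local, and have bracket width at most $r$ (Section 3). Suppose its guards can be learned efficiently with $M$ mistakes. Our algorithm errs on at most $(M+r+1)(N+2)^{O(k+1)}$ traces, regardless of their lengths and recursion depths. For fixed $k$ and $r$, its running time is $N^r$ times a polynomial whose degree does not depend on $r$. The semantics of commands is arbitrary.

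- **A matching reduction** (Theorem 14). Learning $m$-juntas, the Boolean functions of $m$ unknown variables out of $n$, reduces to the case $k=1$, $r=m+2$. An exponent $o(r)$ would thus give an $n^{o(m)}$-time algorithm for juntas. To our knowledge, no such algorithm is known.

Our hypotheses are programs with private memory, and need not resemble the target's source code. Our class also does not contain every program that PETI identifies. Section 6.2 gives computational obstacles in both directions.

**Outline.** Section 2 sets up the problem and Section 3 describes the class. Section 4 shows how to predict returns. Section 5 adds guards and proves the main theorem. Section 6 gives the lower bounds, and Section 7 reviews earlier work.

## 2. Programs and Problem Statement

Fix a set of stores, a set of guards, and a set $\mathsf{Cmd}$ of $N$ commands. A guard $g$ maps a store $s$ to a bit $g(s)$. A command $c$ maps it to a store $c(s)$.

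**Definition 1 (Recursive Program)** *A* program *has a finite set of locations, partitioned into* procedures, *and an initial location $q_0$. We write $[q]$ for the procedure of $q$. Each location $q$ has one or more transitions $q\xrightarrow{g/c}\alpha$, of three kinds:*

- *a* jump, *where $\alpha=q'$ and $q'\in[q]$;*
- *a* call, *where $\alpha=pB$, with any location $p$ and a* return location *$B\in[q]$;*
- *a* return, *where $\alpha=\epsilon$.*

*We require* strong determinism: *distinct transitions leaving a location have distinct commands and mutually exclusive guards.*

To treat termination uniformly, we add a location $q_\bot$ in a procedure of its own. Its only transition is $q_\bot\xrightarrow{\mathit{true}/\mathit{Halt}}\epsilon$, where $\mathit{Halt}\notin\mathsf{Cmd}$ leaves the store unchanged. No other transition mentions $q_\bot$.

**Definition 2 (Runs and Traces)** *A state is a stack of locations, written top first, and a store. A transition $q\xrightarrow{g/c}\alpha$ takes $(q\sigma,s)$ to $(\alpha\sigma,c(s))$ if $g(s)=1$. The run on input $s$ starts at $(q_0q_\bot,s)$. The input and its run are* valid *if the run reaches the empty stack. If it does so by transitions $t_1,\dots,t_T$ with commands $c_1,\dots,c_T$, its* trace *is $(s,c_1\cdots c_T)$.*

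Without calls, this is the setting of Manevich and Shoham. Our examples use their Java-like language Jminor.

**Example 1** *The procedure* `sum` *adds up the leaves of a full binary tree with parent pointers.*

| location | guard | command | $\alpha$ |
|---|---|---|---|
| $q_0$ | `!(x.l==null)` | `x=x.l` | $q_0q_1$ |
| $q_0$ | `x.l==null` | `s=s+x.d` | $\epsilon$ |
| $q_1$ | `true` | `x=x.p.r` | $q_0q_2$ |
| $q_2$ | `true` | `x=x.p` | $\epsilon$ |

*On a three-node tree, the learner sees the input followed by* `x=x.l` · `s=s+x.d` · `x=x.p.r` · `s=s+x.d` · `x=x.p` · *Halt.*

### 2.1. The Learning Problem

A *predictor* is an algorithm that chooses a command, or fails, given the current store and the commands executed so far. It becomes a program by keeping a private log of commands and executing its own choices until it chooses $\mathit{Halt}$. It *extends* $P$ if it reproduces the trace of $P$ on every valid input.

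**Definition 3 (Mistake Bound)** *A learner maintains a predictor and receives traces of $P$ one at a time. It makes a* mistake, *and may change the predictor, when the predictor does not reproduce the trace received. Its mistake bound is the maximum number of mistakes over all sequences of traces.*

The learner knows $\mathsf{Cmd}$ and obtains intermediate stores from an interpreter. These stores count toward the size of a trace.

The learner also has a *guard learner*. This is a deterministic online algorithm that predicts a bit for a store and is then told the correct bit. We assume it runs in polynomial time on all sequences, and makes at most $M$ mistakes on any sequence labeled by one guard of $P$. For example, for a polynomial-size set $G$ of efficiently evaluable guards, the halving algorithm gives $M\le\log_2|G|$. Conjunctions of given predicates also have such a learner (Littlestone, 1988).

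## 3. A Class of Programs

### 3.1. k-Local Programs

Pad each trace by setting $c_i=\square$ for $i<1$ and $i>T$. There are then $A=N+2$ symbols. The *window* at step $i$ is $\omega_i=c_{i-k}\cdots c_{i+k}$.

**Definition 4** *A program is* $k$-local *if some function $\tau$ satisfies $t_i=\tau(\omega_i)$ at every step of every valid run.*

The learner does not know $\tau$. It also cannot see the whole window when it has to predict $c_i$.

A program is *read-once* if no command labels two transitions. Such a program is $k$-local for every $k\ge0$.

### 3.2. Bracket Width

The *link* of a call with $\alpha=pB$ is the pair $([p],B)$. There is also an *initial link* $([q_0],q_\bot)$. The *pending links* of a stack $p_1\cdots p_h$ are

$$([p_1],p_2),\ ([p_2],p_3),\ \dots,\ ([p_{h-1}],p_h).$$

By Definition 1, this sequence itself behaves as a stack. It starts with the initial link alone. A jump leaves it unchanged, and a call prepends its link. A return before the last step removes the first link. That link is $(F,B)$, where $F$ is the procedure returned from and $B$ is the location that the next transition leaves.

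The *call graph* has an edge $[B]\to F$ for each link $(F,B)$, and we say that this link *enters* $F$. Read from last to first, the pending links form a walk in the call graph. A link $(F,B)$ is *recursive* if $[B]$ is reachable from $F$, possibly by an empty path. The initial link is not recursive.

A *test* is a Boolean formula over atoms $\langle d,a\rangle$, where $|d|\le k$ and $a$ is a symbol. The atom holds on $\omega_i$ if $c_{i+d}=a$. Formulas are built from atoms and negated atoms by $\wedge$ and $\vee$. Their size is the number of atom occurrences.

**Definition 5 (Bracketing)** *A* bracketing *of a set $\Lambda$ of non-initial links is a pair of tests $(O,C)$ such that, in every valid run,*

- *$O$ holds exactly at the steps that prepend a link of $\Lambda$, and*
- *$C$ holds exactly at the steps that remove a link of $\Lambda$.*

*The* cost *of a link is the least total size of a bracketing of a set containing it, or $\infty$ if there is none.*

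**Definition 6** *A program has* bracket width at most $r$ *if, for each procedure, at most one recursive link entering it has cost above $r$. The class $\mathit{Rec}(k,r)$ consists of the $k$-local programs of bracket width at most $r$.*

Non-recursive links are unrestricted, as is one recursive link per procedure. In particular, every $k$-local program without recursion is in $\mathit{Rec}(k,0)$. The learner is given $k$ and $r$, but no bracketing.

**Proposition 7** *Let $P$ be read-once, let $k=1$, and let $(F,B)$ be a non-initial link.*

1. *Its cost is at most the number of occurrences of $B$ in transitions, as a source or within $\alpha$.*
2. *Suppose the locations at which calls enter $F$ are neither jump targets nor return locations. If $a$ transitions leave these locations and $F$ has $b$ returns, the cost is at most $a+b+1$.*

**Proof** For (1), let $\Lambda$ contain all links with return location $B$. Let $O$ be the disjunction of $\langle0,c\rangle$ over the commands of the corresponding calls. A step returns to $B$ exactly when the next transition leaves $B$ and the step's own $\alpha$ does not begin with $B$. So take

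$$C=\bigvee_{c\text{ leaves }B}\langle1,c\rangle\ \wedge\bigwedge_{\alpha\text{ of }c\text{ begins with }B}\neg\langle0,c\rangle .$$

For (2), let $\Lambda$ contain all non-initial links entering $F$. Let $O$ say that the next command leaves an entry location of $F$. Let $C$ say that the current command is a return of $F$ and the next is not $\mathit{Halt}$. ■

Consider a read-once program with two-way branches in which each recursive call has a *private* return location, one that occurs nowhere else in any $\alpha$. By (1), it lies in $\mathit{Rec}(1,3)$. It may have any number of loops, procedures and mutually recursive calls.

**Example 2** *The program* `sum` *is in $\mathit{Rec}(1,2)$. Its link with return location $q_1$ is bracketed by $O=\langle0,\texttt{x=x.l}\rangle$ and $C=\langle1,\texttt{x=x.p.r}\rangle$.*

## 4. Control-flow Inference

Fix $P\in\mathit{Rec}(k,r)$. After a jump or a call, the transition determines the next location. This section deals with returns.

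### 4.1. Feature Maps

We map a sequence of windows $\bar\omega=\omega'_1,\dots,\omega'_l$ to integer vectors in several ways. None of these maps depends on $P$.

The vector $\Phi_0(\bar\omega)$ has one coordinate equal to $1$. For each pair of windows, it also counts the indices $h<l$ at which $(\omega'_h,\omega'_{h+1})$ equals that pair.

For *every* pair of tests $\beta=(O,C)$ of total size at most $r$, we define $\Phi_\beta(\bar\omega)$ as follows. Scan $h=1,\dots,l-1$ with an initially empty list. If $O$ holds on $\omega'_h$, prepend $h$. Otherwise, if $C$ holds and the list is nonempty, delete its first element.

- If the list ends empty, $\Phi_\beta$ is a unit vector in a coordinate reserved for this case.
- Otherwise let $b$ be its first element. Then $\Phi_\beta$ consists of the indicator vector of $\omega'_b$ and the number of occurrences of each window among $\omega'_{b+1},\dots,\omega'_{l-1}$. The reserved coordinate is $0$.

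All these vectors have dimension at most $D=A^{4k+2}+1$.

To count the maps, let $a=(2k+1)A$ be the number of atoms. There are at most $(16a)^j$ tests of size $j$, counting tree shapes, connectives and literals. Hence there are at most $1+(32a)^r$ feature maps.

### 4.2. Returns Are Linear Tests

The most recent windows extend into the future, so the algorithm will have to use substitutes for them. Call $\omega'_1,\dots,\omega'_l$ *faithful* to a valid run if

- each $\omega'_h$ is a window of some valid run, and $\tau(\omega'_h)=t_h$; and
- for each $h<l$, the windows $\omega'_h,\omega'_{h+1}$ occur consecutively in some valid run.

**Lemma 8** *Let $e=(F,B)$ and $e'=(F,B')$ be distinct links. There are a feature map $\Phi$, a linear form $\lambda$ and a link $e^*\in\{e,e'\}$ with the following property. If step $l$ of a valid run removes $e$ or $e'$, and $\bar\omega=\omega'_1,\dots,\omega'_l$ is faithful to that run, then*

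$$\lambda(\Phi(\bar\omega))=0\iff\text{step }l\text{ removes }e^*.$$

**Proof** *Case 1: one of the links, say $e'$, is not recursive.* Let $\mu$ be the number of copies of $e$ pending just before step $l$. If that step removes $e$, then $\mu\ge1$.

If it removes $e'$, then $\mu=0$. Otherwise the walk of pending links would enter $F$ through $e$ and then reach $[B']$ before taking $e'$. This would make $e'$ recursive.

Writing $\mathbf 1[\cdot]$ for an indicator, we have

$$\mu=\mathbf 1[e\text{ is initial}]+\sum_{h<l}\Big(\mathbf 1[t_h\text{ is a call with link }e]-\mathbf 1[t_h\text{ returns from }F\text{ and }t_{h+1}\text{ leaves }B]\Big).$$

The $h$-th summand is a fixed function of $\tau(\omega'_h)$ and $\tau(\omega'_{h+1})$. So $\mu$ is a linear form in $\Phi_0(\bar\omega)$, and we take $e^*=e'$.

*Case 2: both links are recursive.* By Definition 6, one of them, say $e$, belongs to a set $\Lambda$ with a bracketing $\beta=(O,C)$ of size at most $r$. Take $\Phi=\Phi_\beta$ and $e^*=e$.

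In any valid run, the values of $O$ and $C$ at a step are determined by the transitions of that step and the next. By faithfulness, their values on $\omega'_h$ for $h<l$ are therefore their values at step $h$ of our run. So the scan ends with exactly the steps that created the links of $\Lambda$ pending before step $l$, most recent first.

If the list is empty, step $l$ does not remove $e$. We give the reserved coordinate coefficient $1$.

Otherwise let $b$ be its first element, and let $\alpha_h$ denote the right-hand side of $t_h$. Put

$$\nu=\mathbf 1[\text{the link of }t_b\text{ is not }e]+\sum_{b<h<l}(|\alpha_h|-1).$$

This is a linear form in $\Phi_\beta(\bar\omega)$. The sum counts the pending links above the one created at step $b$, so it is nonnegative. Thus $\nu=0$ exactly when the first pending link was created at step $b$ and equals $e$. If the first pending link is $e$, it lies in $\Lambda$ and so was created at step $b$. Hence $\nu=0$ exactly when step $l$ removes $e$. ■

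**Example 3** *In* `sum`, *a return goes to $q_1$ exactly when some* `x=x.l` *is still unmatched and, since the latest such command, there have been as many calls as returns. The learner need not know which commands are calls. This information is in the coefficients of $\lambda$, which it never has to determine.*

We learn zero tests by the standard closure method (see Helmbold et al., 1992). The *span learner* receives vectors labeled "zero" or "nonzero". It predicts "zero" exactly when the vector is in the rational span of the earlier vectors labeled "zero".

**Lemma 9** *If the labels record whether a fixed linear form on $\mathbb Q^D$ vanishes, the span learner makes at most $D$ mistakes.*

**Proof** The span stays inside the kernel of the form, so a prediction of "zero" is always right. Every mistake therefore increases the dimension of the span. ■

## 5. Guard Inference and the Complete Algorithm

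Two continuations of a history may differ because of a guard or because of the stack, and the learner does not know which. We let both explanations compete, separately for each pair of continuations.

**Contexts.** The *context* of step $i$ is the word $c_{i-2k-1}\cdots c_{i+k}$. Its *past* is $c_{i-2k-1}\cdots c_{i-1}$, its *future* is the rest, and its *next command* is $c_i$. We consider only contexts that occur in valid runs. Two contexts are *rivals* if they have the same past and different next commands.

**Duels.** For each pair of rivals $u,v$, listed in a fixed order, a *duel* tries to decide whether the context is $u$ or $v$. Its input is $c_1\cdots c_{i-1}$ and the current store. It has the following experts.

- One copy of the guard learner receives the store, with label $1$ for $u$ and $0$ for $v$.
- There is a span learner for each feature map $\Phi$, offset $d\in\{0,\dots,k\}$ and $z\in\{u,v\}$. It appends the future of $u$ to the padded history and forms the windows $\omega'_1,\dots,\omega'_{i-d-1}$ of the resulting word. This sequence may be empty. It applies $\Phi$ to the sequence and identifies the label "zero" with the answer $z$.

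The number of experts is at most

$$X=1+2(k+1)\big(1+(32(2k+1)A)^r\big).$$

**Lemma 10** *Each duel has an expert that makes at most $\max(M,D)$ mistakes on every sequence of steps of valid runs whose contexts are $u$ or $v$.*

**Proof** For $0\le d\le k+1$, the context of step $i$ contains the window at position $i-d$. Whether this position is a step of the run, rather than padding, is the same for $u$ and $v$, since they share their past. When it is a step, let $t^u_d$ and $t^v_d$ be the transitions that $\tau$ assigns to these windows.

We have $t^u_0\ne t^v_0$, because the next commands differ. The window for $d=k+1$ lies within the past, so $t^u_{k+1}=t^v_{k+1}$ if they are defined. Let $d\le k$ be the largest index with $t^u_d\ne t^v_d$.

*Case 1: these transitions leave the same location.* Their commands differ by strong determinism. Since the pasts agree, $d=0$. The guard of $t^u_0$ is true whenever the context is $u$. By mutual exclusion, it is false whenever the context is $v$. So the guard learner makes at most $M$ mistakes.

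*Case 2: they leave different locations $B$ and $B'$.* Then step $i-d$ is not the first step of the run. So step $l=i-d-1$ exists, and by the choice of $d$ it uses the same transition under both contexts. A jump or call would fix the next location, so this transition is a return, say from $F$. Step $l$ removes $(F,B)$ under $u$ and $(F,B')$ under $v$.

We claim that the windows $\omega'_1,\dots,\omega'_l$ are faithful to the actual run, even when the actual context is $v$.

For $h\le i-k-1$, the window $\omega'_h$ is the actual one. For $i-k\le h\le l$, it is a window of $u$ at an offset greater than $d$, where $u$ and $v$ give the same transition. Thus $\tau(\omega'_h)=t_h$ throughout.

Now let $h<l$. The pair $\omega'_h,\omega'_{h+1}$ occupies positions $h-k$ to $h+k+1$. If $h\le i-k-2$, these lie in the actual padded history. Otherwise they lie within $u$, which occurs in a valid run. This proves the claim.

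Apply Lemma 8 to $(F,B)$ and $(F,B')$, and let $z$ be the context under which $e^*$ is removed. By Lemma 9, the expert $(\Phi,d,z)$ makes at most $D$ mistakes. ■

A duel answers by a weighted majority of its experts, with initial weights $1$ and ties broken in a fixed way. It is *trained* only on steps where it answered wrongly. Training halves the weights of the wrong experts and gives the labeled example to all experts.

The usual analysis applies (Littlestone and Warmuth, 1994). Each training multiplies the total weight by at most $3/4$, while the expert of Lemma 10 keeps weight at least $2^{-\max(M,D)}$. If a duel is trained only on steps with context $u$ or $v$, it is therefore trained at most

$$3\big(\max(M,D)+\log_2X\big)\tag{1}$$

times.

**The Algorithm.** RecInfer, shown in Figure 1, maintains a set of known contexts, initially empty, and a duel for each pair of known rivals.

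```
Predict(history, store):
  U := known contexts whose past is a suffix of the padded history
  if some u in U wins its duel against every rival in U:
      return the next command of u
  fail

Update(trace):            // called when the trace is not reproduced
  i := first step at which Predict does not return c_i
  u := context of step i, read from the trace
  if u is not known:
      make u known
  else:
      v := a known rival that beats u at step i
      train the duel of u and v on step i, with answer u
```

Figure 1: The algorithm RecInfer.

**Theorem 11** *Let $P\in\mathit{Rec}(k,r)$, and suppose a polynomial-time guard learner has mistake bound $M$ for the guards of $P$. On every sequence of traces of $P$, RecInfer makes at most*

$$K=A^{3k+2}+3A^{4k+3}\big(\max(M,D)+\log_2X\big)\le(M+r+1)A^{O(k+1)}$$

*mistakes. Each prediction and update takes time $X$ times a polynomial in $A^{k+1}$, $r$, $M$ and the size of the data received.*

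**Proof** Two contexts that both win against all their rivals in $U$ have the same next command. Otherwise they would be rivals, and one would have lost their duel. So `Predict` is well defined.

Consider a call to `Update` in which the true context $u$ is known. Then $u\in U$. If $u$ had won all its duels, `Predict` would have returned $c_i$. Hence the rival $v$ exists. Their duel answered wrongly on a step of a valid run with context $u$, so bound (1) applies to this training.

Every mistake thus adds a context or trains a duel. There are at most $A^{3k+2}$ contexts. A pair of rivals is specified by one past and two futures, so there are at most $A^{4k+3}$ duels. This gives the bound $K$.

A prediction evaluates at most $X$ experts per duel. Each expert either runs the guard learner or computes a vector of counts and tests its membership in a span. Both take polynomial time. An update makes at most one prediction per step of the given trace. It follows that trace throughout, so a nonterminating hypothesis causes no difficulty. ■

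**Corollary 12** *Under the assumptions of Theorem 11:*

1. *On any enumeration of the traces of $P$, an extension is identified in the limit with at most $K$ changes of hypothesis.*
2. *For every distribution on valid inputs, $O\big((K/\varepsilon)\log(2K/\delta)\big)$ random traces suffice to find, with probability $1-\delta$, a predictor that reproduces an entire fresh trace with probability at least $1-\varepsilon$.*

*For fixed $k$ and $r$, both take time polynomial in $N$, $M$ and the size of the data.*

**Proof** For (1), after each new trace, call `Update` on stored traces until all are reproduced. There are at most $K$ calls in total. The final predictor reproduces every trace in the enumeration, so it extends $P$.

For (2), we use the conversion of Angluin (1988). Test the $j$-th predictor on $\lceil\varepsilon^{-1}\ln(2j^2/\delta)\rceil$ fresh traces. Output it if it reproduces them all, and otherwise update it on one that it missed. At most $K+1$ predictors are tested. The probability of accepting one with error above $\varepsilon$ is at most $\sum_j\delta/(2j^2)<\delta$. ■

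## 6. Lower Bounds

### 6.1. The Dependence on Bracket Width

An *$m$-junta* is a function $f(y)=\varphi(y_{i_1},\dots,y_{i_m})$ on $\{0,1\}^n$. We encode the unknown indices $I=(i_1,\dots,i_m)$ in a Jminor program $P_I$.

**The Program.** The input is a linked list of operation codes, which we call a *script*. Initially `x` points to a dummy head and the integer variables are $0$. The operations are $\mathsf{pop}$, $\mathsf{restore}$, and $\mathsf{push}(t,i,b)$ for $1\le t\le m$, $1\le i\le n$ and $b\in\{0,1\}$.

The following table has $J=2mn+3$ instances, which we number $j=1,\dots,J$ independently of $I$.

| guard $g_j$ | $\alpha_j$ |
|---|---|
| `x.d` is the code of $\mathsf{push}(t,i,b)$ | $p_0B_b$ if $i=i_t$, and $p_0$ otherwise |
| `x.d` is the code of $\mathsf{pop}$ | $\epsilon$ |
| `x.d` is the code of $\mathsf{restore}$, and `w` equals $b$ | $p_0B_b$ |

The program has one procedure, with locations $p_0,\dots,p_J,B_0,B_1$ and initial location $p_0$. Its transitions are

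$$p_0\xrightarrow{\mathit{true}/\texttt{x=x.n}}p_1,\qquad B_b\xrightarrow{\mathit{true}/\texttt{w=}b}p_0,$$

$$p_j\xrightarrow{g_j/\texttt{hit=}j}\alpha_j\quad(1\le j\le J),\qquad p_j\xrightarrow{\neg g_j/\texttt{miss=}j}p_{j+1}\quad(1\le j<J).$$

It is read-once, and each $B_b$ occurs $m+2$ times. By Proposition 7, $P_I\in\mathit{Rec}(1,m+2)$. The guards do not depend on $I$. The only unknown is which transitions to $p_0$ are calls and which are jumps.

Between operations, the stack has the form $p_0B_{\gamma_1}\cdots B_{\gamma_h}q_\bot$. We call the binary word $\gamma$ its *content*. The operations act on the content as follows.

- $\mathsf{push}(t,i,b)$ prepends $b$ if $i=i_t$ and otherwise changes nothing. Its commands are the same in both cases.
- $\mathsf{pop}$ removes the first bit $b$ and reveals it through the command `w=`$b$. On empty content it halts.
- $\mathsf{restore}$ prepends the last bit popped.

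**Conditional Pushes and Pops.** Fix $y\in\{0,1\}^n$ and put $z_t=y_{i_t}$. A *literal* $\ell$ is a condition $z_t=a$, and $\bar\ell$ is its negation. For a word $R$, let $R^\ell$ be $R$ if $\ell$ holds and the empty word otherwise.

**Lemma 13** *For each Boolean function $\psi$ of $z_1,\dots,z_d$, where $d\le m$, there is a binary word $R_\psi$, depending on $z$, whose first bit is $\psi(z_1,\dots,z_d)$. For each literal $\ell$ there are scripts $\mathrm{Push}(\psi,\ell)$ and $\mathrm{Pop}(\psi,\ell)$ such that, for every $\gamma$:*

1. *$\mathrm{Push}(\psi,\ell)$ turns the content $\gamma$ into $R_\psi^\ell\gamma$, and $\mathrm{Pop}(\psi,\ell)$ turns $R_\psi^\ell\gamma$ into $\gamma$.*
2. *The scripts have at most $4^d(n+1)$ operations. The scripts, and the commands they execute in (1), depend only on $\psi$, $\ell$ and $y$.*

**Proof** We use induction on $d$. For $d=0$, the function is a constant $b$, and we set $R_\psi=b$. If $\ell$ is $z_t=a$, let $\mathrm{Push}(b,\ell)$ list $\mathsf{push}(t,i,b)$ for all $i$ with $y_i=a$. Exactly one of these operations takes effect if $\ell$ holds, and none does otherwise. Define

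$$\mathrm{Pop}(b,\ell)=\mathrm{Push}(b,\bar\ell);\ \mathsf{pop}.$$

Its first part turns $b^\ell\gamma$ into $b\gamma$. The $\mathsf{pop}$ therefore reveals $b$ whether or not $\ell$ holds.

For $d>0$, let $\psi_0$ and $\psi_1$ be the restrictions of $\psi$ to $z_d=0$ and $z_d=1$. Write $U=R_{\psi_0}$ and $V=R_{\psi_1}$, and let $\theta$ be the literal $z_d=1$. Set $R_\psi=VU$ if $\theta$ holds and $R_\psi=UV$ otherwise. Its first bit is the value of $\psi$. Define

$$\begin{aligned}
\mathrm{Push}(\psi,\ell)&=\mathrm{Push}(\psi_0,\theta);\ \mathrm{Push}(\psi_1,\ell);\ \mathrm{Push}(\psi_0,\ell);\ \mathrm{Pop}(\psi_0,\theta),\\
\mathrm{Pop}(\psi,\ell)&=\mathrm{Push}(\psi_0,\theta);\ \mathrm{Pop}(\psi_0,\ell);\ \mathrm{Pop}(\psi_1,\ell);\ \mathrm{Pop}(\psi_0,\theta).
\end{aligned}$$

If $\ell$ is false, the two middle parts leave the content unchanged and the outer parts cancel. If $\ell$ is true and $\theta$ is false, the outer parts leave the content unchanged and the middle parts push or pop $UV$. If both are true, the two scripts act as

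$$\gamma\to U\gamma\to VU\gamma\to UVU\gamma\to VU\gamma,$$

$$VU\gamma\to UVU\gamma\to VU\gamma\to U\gamma\to\gamma .$$

This proves (1). In every case, each of the four parts starts on a content allowed by the induction hypothesis, which proves (2). ■

In the next theorem, $L$ bounds the size of the target and of each trace. The time bound covers both learning and one evaluation of the predictor, which may have any form.

**Theorem 14** *Fix $m\ge1$ and $\kappa\ge1$. Consider the read-once Jminor programs in $\mathit{Rec}(1,m+2)$ with one procedure, two-way branches, and at most two comparisons per guard. Suppose that, for all fixed $\varepsilon,\delta$, they are PAC learnable from traces under every distribution in time $O(L^\kappa)$. Then, for all fixed $\varepsilon,\delta$, $m$-juntas are PAC learnable under every distribution in time $O(n^{4\kappa+4})$.*

**Proof** Suppose first that $\varphi$ is known. Let $\ell$ be the literal $z_1=1$, and map $y$ to the script

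$$\mathrm{Push}(\varphi,\ell);\ \mathrm{Push}(\varphi,\bar\ell);\ \underline{\mathsf{pop}};\ \mathsf{restore};\ \mathrm{Pop}(\varphi,\ell);\ \mathrm{Pop}(\varphi,\bar\ell);\ \mathsf{pop}.$$

The first two parts produce the content $R_\varphi$. The underlined operation reveals its first bit, $f(y)$, and $\mathsf{restore}$ puts that bit back. The next two parts empty the content, and the last operation halts. So the script is a valid input of $P_I$.

By Lemma 13, the whole trace can be computed from $\varphi$, $y$ and $f(y)$, without knowing $I$. The part before the command `w=`$f(y)$ depends on $\varphi$ and $y$ alone. The trace has $O(n)$ operations, $O(n^2)$ commands, and stores of $O(n\log n)$ bits, so we may take $L=O(n^4)$.

We can thus convert labeled examples of $f$ into traces of $P_I$ and run the assumed learner in total time $O(n^{4\kappa+4})$. To classify $y$, ask the predictor for the command that follows the known part of the trace. The answer gives $f(y)$ whenever the predictor reproduces that trace.

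If $\varphi$ is unknown, try all $2^{2^m}$ possibilities with parameters $\varepsilon/2$ and $\delta/2$. Cut off any computation that exceeds its time bound, giving a default answer. Select the resulting classifier with the least error on $O(\varepsilon^{-2}(2^m+\log(1/\delta)))$ fresh examples. By Hoeffding's inequality, its error is at most $\varepsilon$ with probability at least $1-\delta$. For fixed $m,\varepsilon,\delta$, this costs a constant factor. ■

The guards of $P_I$ come from a known set of polynomial size, so Corollary 12 applies to these programs. If $m$-juntas require time $n^{\Omega(m)}$, the best exponent for learning $\mathit{Rec}(1,r)$ with such guards is therefore $\Theta(r)$.

### 6.2. Locality and the Form of the Hypothesis

**Locality.** This assumption cannot simply be dropped, even without calls. A finite automaton can be written as a program that echoes each input bit by a command and then reports acceptance. Its traces contain the same information as labeled words. Learning automata from those is as hard as inverting RSA (Kearns and Valiant, 1994).

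The signature condition of Manevich and Shoham does not help here. It asks that the sets of command sequences observable from different locations be incomparable. To meet it, give each reachable location an exit with its own command, triggered by an input symbol that the distribution never uses.

**The Hypothesis.** Even the easiest case of Theorem 11 becomes intractable if the learner must return a consistent read-once program.

**Proposition 15** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a read-once program that has a given finite set of traces, even when they are promised to come from a read-once program in $\mathit{Rec}(0,0)$.*

**Proof** We reduce from one-in-three satisfiability without negations (Garey and Johnson, 1979). The commands are $\mathsf{call}$, $\mathsf{ret}$, $\mathsf{res}$ and the variables. A store is a word of commands, every command deletes its first letter, and guards test the first letter. Take the traces $(w,w\cdot\mathit{Halt})$ for the words

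$$\mathsf{ret},\qquad \mathsf{call}\ \mathsf{ret}\ \mathsf{res}\ \mathsf{ret},\qquad x\,x'\,x''\ \mathsf{ret}\ \mathsf{res}\ \mathsf{ret},$$

where $xx'x''$ ranges over the cyclic shifts of each clause.

A satisfying assignment gives a program with two locations $p$ and $B$, starting at $p$. At $p$, the command $\mathsf{ret}$ returns, false variables jump to $p$, and $\mathsf{call}$ and true variables lead to $pB$. At $B$, the command $\mathsf{res}$ jumps to $p$. This program has all the traces. It has one recursive link, so it is in $\mathit{Rec}(0,0)$.

Conversely, take any read-once program with these traces, and let $\eta(c)\in\{-1,0,1\}$ be the change in stack height caused by $c$. The height above $q_\bot$ starts at $1$ and first reaches $0$ at the end of $w$. The first word gives $\eta(\mathsf{ret})=-1$. The second gives $\eta(\mathsf{call})=1$ and $\eta(\mathsf{res})=0$. Each variable begins some word, so $\eta(x)\in\{0,1\}$. Each clause gives $\eta(x)+\eta(x')+\eta(x'')=1$, so $\eta$ is a satisfying assignment.

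Running the algorithm up to its time bound and checking its output would thus decide satisfiability. ■

## 7. Related Work

We know of no earlier distribution-free, polynomial-time algorithm for recursive imperative programs whose guards, calls and returns are all unmarked. The closest work falls into four groups.

**Programs from Traces.** Biermann et al. (1975) search for a flowchart that fits example traces. Manevich and Shoham (2018), whose trace model and extension criterion we adopt, merge locations by their signatures. Papazov and Flammarion (2025) learn computable functions in the limit from observed trajectories, and rule out characteristic sets of polynomial total length in general. Malach (2024) learns autoregressive predictors from sequences that spell out the intermediate computation. Reed and de Freitas (2016) train neural programs on traces that include the call hierarchy, and Li et al. (2017) study empirically how to do with mostly flat traces.

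**Automata and Grammar Learning.** Locality is related to the testable languages of García and Vidal (1990), although here windows do not determine the stack. Kumar et al. (2006) learn recursive Boolean programs using queries and visible calls and returns. Zetzsche et al. (2022) learn guarded programs without procedures, also using queries.

Erasing the guards of a read-once program gives a *very simple grammar*. Yokomori (2003) identifies these from positive data, with an update time whose exponent grows with the alphabet. Yoshinaka (2007) gives further positive and negative results on their efficient identification. Linear equations for stack heights, which we use in Lemma 8 and Proposition 15, come from this line of work. Our algorithm uses linear relations for pairwise prediction and does not search for a grammar that satisfies them.

**Inductive Programming.** Cohen (1995a,b) establishes a boundary of efficient learnability for recursive logic programs. His examples are labeled facts, and his positive results concern programs of one or two clauses. With traces, our class allows any number of procedures and calls.

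**Learning Theory and Complexity.** Closure algorithms, weighted majority, and choosing among classes by pairwise comparisons are standard. Our contribution to the algorithm lies in Lemmas 8 and 10, which make these tools apply to an invisible stack. The four-part recursion of Lemma 13 is in the spirit of the commutators of Barrington (1989) and the uncomputation of Bennett (1973). Here every popped bit is public, so the construction must also keep the popped sequence independent of the secret. For juntas, the algorithms of Mossel et al. (2004) and Valiant (2015) improve on exhaustive search under the uniform distribution, but their exponents remain linear in $m$.
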